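\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{^{\mathrm T}}\newcommand{\R}{\mathbb R}
\newcommand{\be}{\bm e}\newcommand{\bz}{\bm z}\newcommand{\bu}{\bm u}
\newcommand{\bg}{\bm g}\newcommand{\bv}{\bm v}\newcommand{\by}{\bm y}
\newcommand{\bB}{\bm B}\newcommand{\bQ}{\bm Q}\newcommand{\bF}{\bm F}
\newcommand{\bxi}{\bm\xi}
\begin{document}
\title{When Feedback Can Compete With Hindsight Under Limited and Degraded Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An actuator with a fixed input limit may fade, fail, and recover without notice. We determine the effectiveness profiles for which feedback can compete with an input planned in hindsight. The plant is a multivariable chain of at least two integrators with a matched load and a bounded gain whose symmetric part is uniformly positive definite. The planned input faces the same load with the weakest admitted gain and a fraction $\theta<1$ of the limit. Above a fixed error floor, its peak error can be matched within a constant factor if and only if the integrated effectiveness satisfies a forward doubling condition. Under this condition, an event-triggered position feedback succeeds for every $\theta<1$. It needs the constants in the condition and a gain-ratio bound, but no model or fault information. Otherwise no causal controller succeeds for any $\theta>0$, even if it knows the whole profile. The condition admits recurring complete loss and effectiveness tending to zero. The guarantee extends to performance bounds that shrink slowly relative to the available actuation.
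\end{abstract}
\begin{IEEEkeywords}
Actuator degradation, competitive control, event-triggered control, input constraints, prescribed performance.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{unnel} control \cite{Ilchmann2002} and prescribed performance control \cite{Bechlioulis2008} enforce a given error bound with little knowledge of the plant. An input limit can make that bound infeasible. The usual responses are to require a sufficiently large limit \cite{Hopfe2010,Liberzon2013} or to widen the bound during saturation \cite{Berger2024,Trakas2026}.

Dong, Guo, and Berger \cite{Dong2026} added an effectiveness factor that may vanish. They distinguished the input that the plant requires from the input that suffices for their radial feedback. In their nominal scalar example, the two levels differ by a factor of $7.83$. For repeated losses, they bound each loss and require a minimum recovery interval. Related timing conditions appear for measurement losses \cite{Lanza2022}. Unknown persistently exciting effectiveness has been studied for the stabilization of linear systems without an input limit \cite{Chaillet2008,Chitour2010}.

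These results leave a basic question open. Suppose an input chosen with knowledge of all future loads and faults can keep the error small. Can feedback obtain a comparable error with slightly more input? We answer this question for integrator chains of every order $r\ge2$ with matched uncertainty. Let $E_\theta(T)$ be the least peak error on $[0,T]$ attainable in hindsight with a fraction $\theta$ of the limit, for the recorded load and the weakest admitted gain. Given an error floor $\rho_*>0$, we ask for
\begin{equation}
 \|\be(T)\|\le C\max\{\rho_*,E_\theta(T)\}
 \label{eq:objective}
\end{equation}
with one constant $C$ for all loads and times. The two contributions are as follows.
\begin{enumerate}
\item \emph{An exact condition on the degradation.} The bound \eqref{eq:objective} is attainable exactly when the effectiveness satisfies the forward doubling condition \eqref{eq:doubling}. This condition does not involve $\theta$. Thus either every positive input surplus suffices, or no finite surplus does (Theorem~\ref{thm:main}). For example, the profile $(1+t)^{-a}$, $a\ge0$, belongs to the first case exactly when $a<1$.
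\item \emph{One feedback for all such profiles.} For fixed $\theta$, doubling constants, and gain ratio, a single position feedback attains \eqref{eq:objective}. It uses no load bound, effectiveness bound, or fault detection. It also retains a constant multiple of a prescribed bound whenever that bound is feasible in hindsight and shrinks slowly enough (Theorem~\ref{thm:funnel}).
\end{enumerate}

Comparison with a clairvoyant input is the subject of competitive control \cite{Goel2021}, developed for known linear models and quadratic costs. Granting the causal side a surplus is the resource augmentation of online scheduling \cite{Kalyan2000}. Our controller draws on polynomial fitting over data-dependent windows \cite{Goldenshluger1997} and on sliding-mode control with noisy output measurements \cite{Levant2003}. Condition \eqref{eq:doubling} is a one-sided form of reverse doubling from harmonic analysis; see \cite{Sawyer1986} for one-sided weights.

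\section{System and Controller}
\subsection{Model and Bounds}
For $r\ge2$, consider
\begin{equation}
\begin{gathered}
 \bm p^{(r)}=\bm f(t,\bm x)+\eta(t)\bB(t,\bm x)\bu+\bm d(t),\\
 \|\bu\|\le U,\qquad 0\le\eta(t)\le\bar\eta,
\end{gathered}\label{eq:plant}
\end{equation}
where $\bm p,\bu\in\R^m$ and $\bm x=\operatorname{col}(\bm p,\ldots,\bm p^{(r-1)})$. The model of \cite{Dong2026} has $r=2$. We use Euclidean norms throughout.

\begin{assumption}[Unknown dynamics]\label{ass:model}
The functions $\bm f,\bB$ are measurable in time and locally Lipschitz in the state, with locally bounded values and moduli. The signals $\eta,\bm d$ are measurable, $\bm d$ is locally bounded, and the reference $\bm p_d$ belongs to $W^{r,\infty}_{\rm loc}$. For some $0<b_-\le b_+$,
\[
 (\bB+\bB\T)/2\succeq b_-\bm I_m,\qquad \|\bB\|\le b_+.
\]
\end{assumption}

All statements about solutions refer to their interval of existence. Along a solution, the error $\be=\bm p-\bm p_d$ satisfies
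\[
 \be^{(r)}=\bm w+\eta\bB\bu,\qquad
 \bm w=\bm f(\cdot,\bm x)+\bm d-\bm p_d^{(r)}.
\]
We call the time signal $\bm w$ the \emph{load}. A \emph{$\theta$-plan} on $[0,T]$ is a function $\be_*\in W^{r,\infty}$ that has the same initial derivatives as $\be$ through order $r-1$ and satisfies
\begin{equation}
 \|\be_*^{(r)}-\bm w\|\le\theta b_-U\eta\quad\text{a.e.}
 \label{eq:plan}
\end{equation}
Let $E_\theta(T)$ be the infimum of $\max_{[0,T]}\|\be_*\|$ over these plans. If $\bm f$ is independent of the state and $\bB=b_-\bm I_m$, this is the least peak error of \eqref{eq:plant} over all inputs bounded by $\theta U$. In general, it is the least peak error for the recorded load and the gain $b_-\bm I_m$. The load may exceed the available input for long periods.

Set $\eta=0$ for $t<0$ and define the \emph{authority} of an interval by
\[
 \mu(I)=b_-U\int_I\eta(t)\,dt.
\]

\begin{assumption}[Forward doubling]\label{ass:doubling}
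There are $K\ge2$ and $\rho_*>0$ such that, for all $s\in\R$ and $h>0$,
\begin{equation}
\begin{gathered}
 h^{r-1}\mu[s,s+h]\ge\rho_*\\
 \Longrightarrow\quad\mu[s,s+Kh]\ge2\mu[s,s+h].
\end{gathered}\label{eq:doubling}
\end{equation}
\end{assumption}
Authority delivered in a window must therefore be delivered again within a proportional time. Windows too weak to affect the position at the scale $\rho_*$ are exempt, which permits complete loss.

\subsection{Event-Triggered Radial Feedback}\label{sec:controller}
Fix a continuous nonincreasing radius $\rho(t)\ge\rho_*$, parameters $\epsilon,\delta\in(0,1)$, and a starting time $t_0\ge0$. Set $\bxi_0=\bm0$. Between events $t_k$ and $t_{k+1}$, hold
\begin{equation}
 \bu=-U\bxi_k/\|\bxi_k\|.
 \label{eq:input}
\end{equation}
If $\bxi_k=\bm0$, use any fixed vector of norm $U$.

Let $\bm P_{k,t}$ be the least-squares polynomial of degree below $r$ for $\be$ on $[t_k,t]$. It is determined by $r$ running moments per channel. With $\rho_k=\rho(t_k)$, the next event is
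\begin{equation}
 t_{k+1}=\inf\{t>t_k:\|\be(t)-\bm P_{k,t}(t)\|\ge(r+2)\rho_k\}.
 \label{eq:event}
\end{equation}
Write $I_k=[t_k,t_{k+1}]$, $\ell_k=t_{k+1}-t_k$, and $\bm P_k=\bm P_{k,t_{k+1}}$. At $t_{k+1}$, compute
\begin{align}
 \tau_k&=\begin{cases}
 \tau_{k-1}+\ell_{k-1},&k\ge1,\ \ell_k\ge\epsilon(\tau_{k-1}+\ell_{k-1}),\\
 \delta\ell_k/\epsilon,&\text{otherwise},
 \end{cases}\label{eq:clock}\\
 \bxi_{k+1}&=\sum_{i=0}^{r-1}\binom{r-1}{i}\frac{\tau_k^i}{i!}\bm P_k^{(i)}(t_k).
 \label{eq:xi}
\end{align}
In the second case of \eqref{eq:clock}, we call $k$ a \emph{reset}. Always $\tau_k\le\ell_k/\epsilon$. The \emph{clock origin} $o_k=t_k-\tau_k$ increases at resets and is otherwise constant.

For $r=2$, the vector $\bxi_{k+1}$ is the fitted position extrapolated over the horizon $\tau_k$. This horizon grows with time and is shortened when an early event indicates strong actuation.

Expansion in Legendre polynomials shows that the least-squares projection has norm at most $r$ in the supremum norm. The residual in \eqref{eq:event} is thus at most $r+1$ times the oscillation of $\be$. Events cannot accumulate on a compact interval of existence.

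\section{Main Results}
\subsection{Necessity of Forward Doubling}
Fix $\eta$. A \emph{causal controller} assigns to each disturbance an input bounded by $U$, such that two inputs agree a.e.\ on $[0,t]$ whenever the disturbances do. It may know the plant and all of $\eta$, and it may measure the state and the disturbance.

\begin{theorem}[Authority required by causality]\label{thm:necessity}
Let $\bm f=\bm0$, $\bB=b_-\bm I_m$, $\bm p_d=\bm0$, $\bm x(0)=\bm0$, and $0<\theta<1$. Suppose a causal controller achieves \eqref{eq:objective} for every smooth compactly supported disturbance. Then \eqref{eq:doubling} holds with the same $\rho_*$ and with $K$ depending only on $r,\theta,C$.
\end{theorem}
\begin{IEEEproof}
Let $I=[s,s+h]$ satisfy the premise of \eqref{eq:doubling}, and put $t_f=s+h$. Let $y$ solve $y^{(r)}=\theta b_-U\eta\mathbf 1_I$ with zero initial data. Choose a smooth step $\chi$ rising from zero at $t_f$ to one at $t_f+h$, and a unit vector $\bv$. The disturbances
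\[
 \bm d_\pm=\mp(\chi y)^{(r)}\bv
\]
are smooth and supported in $[t_f,t_f+h]$. They admit the plans $\pm(1-\chi)y\bv$, whose norms are at most $2h^{r-1}\mu(I)$. By \eqref{eq:objective}, the resulting errors satisfy $\|\be_\pm\|\le2Ch^{r-1}\mu(I)$.

The two inputs agree until $t_f$. At $T=t_f+Ah$, with $A\ge1$, integration gives
\[
 \|\be_+(T)-\be_-(T)\|\ge\frac{2(Ah)^{r-1}}{(r-1)!}
 \bigl(\theta\mu(I)-\mu[t_f,T]\bigr).
\]
Choose $A$ with $\theta A^{r-1}>4C(r-1)!$. The two estimates force $\mu[t_f,T]\ge\theta\mu(I)/2$. Hence stretching $I$ to the right by the factor $A+1$ multiplies its authority by at least $1+\theta/2$. The stretched interval again satisfies the premise. Iteration proves \eqref{eq:doubling} with $K=(A+1)^{\lceil2/\theta\rceil}$.
\end{IEEEproof}

\subsection{Authority Between Events}
We now impose Assumptions~\ref{ass:model}--\ref{ass:doubling} and apply \eqref{eq:input}--\eqref{eq:xi}. Fix $0<\theta<1$ and put
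\[
 \Delta=1+b_+/b_-,\qquad \gamma=(1-\theta)/(2\Delta).
\]
Suppose first that a plan exists for all times, with $\|\be_*\|\le\rho$ after $t_0$. Extend $\bz=\be-\be_*$ by zero to negative times. The load cancels in this difference, leaving
\begin{equation}
\begin{gathered}
 \bz^{(r)}\,dt=\bg\,d\mu,\qquad\|\bg\|\le\Delta,\\
 \bu\T\bg\ge(1-\theta)U,\qquad\|\be-\bz\|\le\rho\quad(t\ge t_0).
\end{gathered}\label{eq:reduced}
\end{equation}
The plan now acts as measurement noise. The analysis uses only \eqref{eq:reduced} and continuity of $\be$. We assume $\mu\ne0$, since otherwise $\bz=\bm0$.

In the estimates below, positive constants $c,C$ depend only on $r,K,\theta,\Delta$. A subscript indicates one further dependence. In particular, they do not depend on $\epsilon$ or $\delta$. Define
\[
 \beta_k(t)=\int_{I_k}\frac{(t-s)^{r-1}}{(r-1)!}\,d\mu(s),\qquad t\ge t_{k+1}.
\]

\begin{proposition}[Estimates from the event times]\label{prop:cells}
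All event times are finite and $t_k\to\infty$. For $A\ge1$, $i\le k$, and $t\ge t_{k+1}$,
\begin{gather}
 c\rho_k\le\beta_k(t)\le C\rho_k\Bigl(1+\frac{t-t_{k+1}}{\ell_{k+1}}\Bigr)^{r-1},\label{eq:beta}\\
 \mu[t_k-A\ell_k,t_k+\ell_k/2]\le C_A\rho_k\ell_k^{1-r},\label{eq:past}\\
 \ell_k\le\max\{(t_k-t_i)/A,\ C_A\ell_i\},\label{eq:length}\\
 \mu[t_k,t_k+A\ell_k]\ge G(A)\rho_k\ell_k^{1-r}.\label{eq:future}
\end{gather}
Here $G$ depends only on $r,K,\theta,\Delta$, is nondecreasing, and tends to infinity. In particular, $\ell_{k+1}\le C\ell_k$.
\end{proposition}
\begin{IEEEproof}
Fix $h>0$ and put $H(t)=\max\{\mu[t,t+h],\rho_*(K/h)^{r-1}\}$. Whether or not $[t-h/K,t]$ satisfies the premise of \eqref{eq:doubling}, its authority is at most $H(t)$. Thus $H(t-h/K)\le2H(t)$. Iteration gives
\begin{equation}
 \mu[t-Ah,t+h]\le C_A\max\{\mu[t,t+h],\rho_*h^{1-r}\}.
 \label{eq:backward}
\end{equation}

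For $t=t_k+\ell$, set
\[
 \phi(s)=\frac{(s-t_k)^r(t-s)^{r-1}}{(r-1)!\,\ell^r}.
\]
Integration by parts writes $\int_{t_k}^t\phi\,\bz^{(r)}ds$ as $\bz(t)$ minus the integral of $\bz$ against a polynomial of degree below $r$. The expression vanishes on all such polynomials. It therefore equals the least-squares residual of $\bz$ at $t$.

The residual of $\be-\bz$ is at most $(r+1)\rho_k$. Since $\bu$ is constant between events, \eqref{eq:event} and \eqref{eq:reduced} yield
\[
 \int_{t_k}^t\phi\,d\mu\le\frac{(2r+3)\rho_k}{1-\theta}\qquad(t\le t_{k+1}).
\]
At $t=t_{k+1}$, the same integral is at least $\rho_k/\Delta$. This proves the lower bound in \eqref{eq:beta} and gives $\mu(I_k)\ge c\rho_k\ell_k^{1-r}$. Since $\eta\le\bar\eta$, the lengths $\ell_k$ have a positive lower bound.

The upper estimate gives $\mu[t_k+\ell/2,t_k+3\ell/4]\le C\rho_k\ell^{1-r}$. Applying \eqref{eq:backward} proves \eqref{eq:past}, with $\ell$ in place of $\ell_k$. If no further event occurred, letting $\ell\to\infty$ would give $\mu=0$.

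On the right half of $I_k$, the kernel $\phi$ is comparable to $(t_{k+1}-s)^{r-1}$. The left half is covered by \eqref{eq:past}. Hence $\beta_k(t_{k+1})\le C\rho_k$. For later $t$, use
\[
 t-s\le\Bigl(1+\frac{t-t_{k+1}}{\ell_{k+1}}\Bigr)
 \max\{t_{k+1}-s,\ell_{k+1}\}.
\]
Split the integral at $t_{k+1}-\ell_{k+1}$ and apply \eqref{eq:past} at index $k+1$. This completes \eqref{eq:beta}.

If $i<k$ and $A\ell_k\ge t_k-t_i$, then
\[
 c\rho_i\ell_i^{1-r}\le\mu(I_i)\le C_A\rho_k\ell_k^{1-r}.
\]
Since $\rho_k\le\rho_i$, this proves \eqref{eq:length}. Finally, stretching $I_k$ by a fixed factor makes it satisfy the premise of \eqref{eq:doubling}. Repeated doubling proves \eqref{eq:future}.
\end{IEEEproof}

After a sudden recovery, two successive commands may rest on an outdated horizon. The next estimate shows that a fixed number of later commands outweighs them, however strong the recovery is.

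\begin{proposition}[Dominance of later commands]\label{prop:dominance}
There is an integer $L\ge3$, depending only on $r,K,\theta,\Delta$, with the following property. If $\rho_{k+L}\ge\rho_k/2$, then
\begin{equation}
 \int_{t_k}^{t_{k+2}}(t-s)^i\,d\mu
 \le\frac\gamma2\int_{t_{k+2}}^{t_{k+L}}(t-s)^i\,d\mu
 \label{eq:dominance}
\end{equation}
for all $t\ge t_{k+L}$ and $0\le i<r$.
\end{proposition}
\begin{IEEEproof}
Put $T=t_{k+L}$. The ratio $(t-s)^i/(T-s)^{r-1}$ is nondecreasing in $s<T$. It is therefore enough to treat $t=T$ and $i=r-1$.

Let $x=(T-t_{k+2})/\ell_{k+2}\ge1$. By \eqref{eq:beta} and $\ell_{k+2}\le C\ell_{k+1}$, the left integral is at most $C\rho_kx^{r-1}$. For $x\ge2$, restrict the right integral to the first half of its interval. By \eqref{eq:future}, it is at least $cG(x/2)\rho_kx^{r-1}$. This proves \eqref{eq:dominance} when $x$ exceeds a constant $x_0$ independent of $L$.

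The lower bound in \eqref{eq:beta} also makes the right integral at least $c(L-2)\rho_k$. A sufficiently large $L$ therefore covers $x\le x_0$.
\end{IEEEproof}

\subsection{Preservation of the Prescribed Bound}
For $o<t$ and $0\le j<r$, define
\[
 \sigma_j^o\by(t)=\sum_{i=0}^j\binom ji\frac{(t-o)^i}{i!}\by^{(i)}(t).
\]
Equivalently, $j!\,\sigma_j^o\by$ is the $j$th derivative of $(t-o)^j\by$. Leibniz's rule and the binomial formula give
\begin{gather}
 \frac{d}{dt}\sigma_j^o\by=\frac{j+1}{t-o}(\sigma_{j+1}^o\by-\sigma_j^o\by),\quad j<r-1,
 \label{eq:flow}\\
 \sigma_j^{o'}\by=\sum_{i=0}^j\binom ji\lambda^i(1-\lambda)^{j-i}\sigma_i^o\by,
 \quad\lambda=\frac{t-o'}{t-o}.\label{eq:mix}
\end{gather}
Thus advancing the clock origin replaces these vectors by convex combinations. It cannot increase their largest norm.

Let $\bQ$ be a polynomial of degree below $r$ with $\|\sigma_j^o\bQ(s)\|\le S$ for all $j$. Triangular inversion gives $(s-o)^i\|\bQ^{(i)}(s)\|\le CS$. Consequently,
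\begin{equation}
 \|\sigma_j^o\bQ(t)-\sigma_j^o\bQ(s)\|\le CS\frac{t-s}{s-o}
 \label{eq:drift}
\end{equation}
for $0\le t-s\le s-o$.

Let $\bQ_k$ be the Taylor polynomial of $\bz$ of degree $r-1$ at $t_k$, and put $N_k=\rho_k\epsilon^{1-r}$. By \eqref{eq:beta}, $\|\bz-\bQ_k\|\le C\rho_k$ on $I_k$. The same bound follows for $\bm P_k-\bQ_k$, which is the projection of $\be-\bQ_k$. Equivalence of norms on polynomials and $\tau_k\le\ell_k/\epsilon$ give
\begin{equation}
 \|\bxi_{k+1}-\sigma_{r-1}^{o_k}\bQ_k(t_k)\|\le CN_k.
 \label{eq:estimate}
\end{equation}
Taylor's formula also gives
\begin{equation}
\begin{gathered}
 \sigma_j^o(\bQ_{k+1}-\bQ_k)(t)=\int_{I_k}\omega_j^o(t,s)\bg(s)\,d\mu(s),\\
 \omega_j^o(t,s)=\sum_{i=0}^j\binom ji\frac{(t-o)^i(t-s)^{r-1-i}}{i!\,(r-1-i)!}.
\end{gathered}\label{eq:increment}
\end{equation}
For $s\le t$, we have $0\le\omega_j^o\le C(2t-o-s)^{r-1}$. Hence \eqref{eq:beta} yields
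\begin{equation}
 \int_{I_k}\omega_j^o(t,s)\,d\mu(s)\le C\beta_k(2t-o)\le CN_k
 \label{eq:bump}
\end{equation}
whenever $o_{k+1}\le o<t$ and $t_{k+1}\le t\le t_{k+1}+\tau_{k+1}$.

Call an index $k$ \emph{$S$-safe} if
\begin{equation}
\begin{gathered}
 \|\sigma_j^{o_k}\bQ_k(t)\|\le S
 \quad(0\le j<r,\ t_k\le t\le t_k+\delta\tau_k),\\
 \|\bxi_k-\sigma_{r-1}^{o_k}\bQ_k(t_k)\|\le\gamma S/8.
\end{gathered}\label{eq:safe}
\end{equation}
The first line bounds the motion that would follow a complete loss at $t_k$, in the spirit of the loss test in \cite{Dong2026}. The second says that the current command rests on an accurate estimate.

\begin{proposition}[Renewal of the margin]\label{prop:step}
There is $\delta>0$ such that, for every sufficiently large $M$, one can choose $\epsilon,\kappa\in(0,1/4]$ and an integer $n_1$ with the following property. Suppose $k$ is $S$-safe, $MN_k\le S\le2MN_k$, and $\rho_{k+n_1}\ge\rho_k/2$. Then some $k'\in(k,k+n_1]$ is $(1-\kappa)S$-safe, and $\|\bz\|\le2S$ on $[t_k,t_{k'}]$. The choices depend only on $r,K,\theta,\Delta$, and $M$.
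\end{proposition}
\begin{IEEEproof}
\emph{Choice of constants:} Call a vector \emph{small} if its norm is at most $C(\delta S+LN_k)$. Only finitely many such constants $C$ occur below. Choose $\delta\le1/9$ and then $M$ so that every small vector has norm at most $\gamma S/16$.

For any index $l$, let $i\le l$ be the last reset. Then $\tau_l=\delta\ell_i/\epsilon+t_l-t_i$. By \eqref{eq:length},
\[
 \ell_l/\tau_l\le\max\{1/A,\ C_A\epsilon/\delta\}.
\]
Taking $A$ large and then $\epsilon$ small gives a number $\zeta$ with
\begin{equation}
 \ell_l\le\zeta\tau_l\ \text{ for all }l,\quad
 \zeta\le\delta/8,\quad(1+\zeta)^L\le9/8.
 \label{eq:short}
\end{equation}
Next put $h=\delta\tau_l/8$, so that $h\ge\delta^2\ell_i/(8\epsilon)$ and $t_l-t_i\le8h/\delta$. From \eqref{eq:future} and \eqref{eq:backward},
\[
 G\Bigl(\frac{\delta^2}{8\epsilon}\Bigr)\rho_i\ell_i^{1-r}
 \le C_\delta\max\{\mu[t_l,t_l+h],\rho_*h^{1-r}\}.
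\]
For small $\epsilon$, the first entry must attain the maximum. Since $\tau_l\ge\delta\ell_i/\epsilon$, we obtain
\begin{equation}
 \tau_l^{r-1}\mu[t_l,t_l+\delta\tau_l/8]
 \ge c_\delta G\Bigl(\frac{\delta^2}{8\epsilon}\Bigr)N_l.
 \label{eq:supply}
\end{equation}
The coefficient of $N_l$ tends to infinity as $\epsilon\to0$.

We also use the following consequence of \eqref{eq:reduced}. If $\|\bv\|\ge S/2$ and $\|\bv-\bxi_i\|\le\gamma S/4$, their unit vectors differ by at most $\gamma$. Therefore
\begin{equation}
 \bv\T\bg\le-\gamma\Delta\|\bv\|\quad\mu\text{-a.e. on }I_i.
 \label{eq:inward}
\end{equation}

\emph{Motion before a reset:} Write $o=o_k$ and $\tau=\tau_k$. Let $q\ge k$ be the first index for which $t_q\ge t_k+\delta\tau/4$ or $q+1$ is a reset. Then $o_k=\cdots=o_q$. By \eqref{eq:short}, $t_q\le t_k+\delta\tau/2$. Also $\ell_i\ge\epsilon\tau$ for $k<i\le q$, so $q-k\le1+1/\epsilon$. Set $n_1=L+1+\lceil1/\epsilon\rceil$.

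For $t_k\le s\le t_q$ and $s\le t\le t_k+2\delta\tau$, let $\bF(s,t)$ be the value at $t$ of $\sigma_{r-1}^o$ applied to the Taylor polynomial of $\bz$ at $s$. Then $\bF(s,s)=\sigma_{r-1}^o\bz(s)$ and
\[
 d_s\bF=\omega_{r-1}^o(t,s)\bg(s)\,d\mu(s),\qquad
 \omega_{r-1}^o\ge\frac{\tau^{r-1}}{(r-1)!}.
\]
We claim that $\|\sigma_j^o\bz(s)\|\le S$ for all $j$, and
\begin{equation}
 \|\bF(s,t)\|\le\max\bigl\{\tfrac S2,\
 \|\bF(t_k,t)\|-c\tau^{r-1}\mu[t_k,s]\bigr\}.
 \label{eq:decrease}
\end{equation}
Suppose the claim holds up to $t_i$, with $k\le i<q$, and $\|\bxi_i-\bF(t_i,t_i)\|\le\gamma S/8$. This is true for $i=k$. For $s\in I_i$, the difference $\bF(s,t)-\bF(t_i,t_i)$ is small by \eqref{eq:drift} and \eqref{eq:bump}. When $t<t_{i+1}$, we use here that $\omega_{r-1}^o$ increases with $t$.

Thus \eqref{eq:inward} applies to $\bF(s,t)$ whenever its norm is at least $S/2$. This extends \eqref{eq:decrease} through $I_i$. Taking $t=s$ and using \eqref{eq:safe} gives $\|\sigma_{r-1}^o\bz\|\le S$. Equation \eqref{eq:flow} transfers the bound successively to the lower indices. Finally, $\bxi_{i+1}-\bF(t_{i+1},t_{i+1})$ is small by \eqref{eq:estimate}. The claim follows by induction.

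Let $\by$ equal $\bz$ until $t_q$ and $\bQ_q$ afterward. This function is $C^{r-1}$, and $\sigma_{r-1}^o\by(t)=\bF(\min\{t,t_q\},t)$. From \eqref{eq:decrease} and \eqref{eq:flow},
\begin{equation}
 \|\sigma_j^o\by\|\le S\quad\text{on }[t_k,t_k+\delta\tau],\quad0\le j<r.
 \label{eq:coast}
\end{equation}

\emph{Case $t_q\ge t_k+\delta\tau/4$:} By \eqref{eq:drift}, $\|\bF(t_k,t)\|\le2S\le4MN_k$. For small enough $\epsilon$, \eqref{eq:supply} and \eqref{eq:decrease} therefore give
\[
 \|\sigma_{r-1}^o\by\|\le S/2
 \quad\text{on }[t_k+\delta\tau/8,\ t_k+2\delta\tau].
\]
The relaxation rates in \eqref{eq:flow} are at least $1/(2\tau)$ there. Allow time $\delta\tau/(8r)$ for each lower index. Then all $\|\sigma_j^o\by\|$ are at most $(1-\kappa)S$ on $[t_k+\delta\tau/4,t_k+2\delta\tau]$, provided
\[
 \kappa\le\tfrac12\bigl(1-e^{-\delta/(16r)}\bigr)^{r-1}.
\]
This interval contains $[t_q,t_q+\delta\tau_q]$, and $\bxi_q-\bF(t_q,t_q)$ is small. Hence $k'=q$ has the required properties.

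\emph{Case $t_q<t_k+\delta\tau/4$:} Now $q+1$ is a reset, with $t_{q+1}\le t_k+\delta\tau/2$ and $\tau_{q+1}\le2\delta\tau$. Put $k'=q+L$. Further resets may occur up to $k'$. For $q<l\le i\le k'$, \eqref{eq:short} gives $t_i-t_l\le\tau_l/8$ and $\tau_i\le9\tau_l/8$. Thus
\begin{equation}
 t_i+\delta\tau_i\le t_l+\tau_l/4.
 \label{eq:nested}
\end{equation}
For $l=q+1$, the right side is at most $t_k+\delta\tau$.

Fix $q<i\le k'$ and $t\in[t_i,t_i+\delta\tau_i]$. Apply \eqref{eq:mix} with $o'=o_i$, for which $\lambda\le3\delta$. By \eqref{eq:coast} and \eqref{eq:drift}, the vector $\sigma_j^{o_i}\bQ_q(t)$ has norm at most $S$ and differs from $\bz(t_q)$ by a small vector. By \eqref{eq:nested}, the bound \eqref{eq:bump} applies to each increment between $q$ and $i$. Hence $\sigma_j^{o_i}(\bQ_i-\bQ_q)(t)$ is small. By \eqref{eq:estimate}, so is $\bxi_{i+1}-\bz(t_q)$.

These estimates give the second line of \eqref{eq:safe} at $k'$ with level $(1-\kappa)S$. Together with \eqref{eq:coast} and $\|\bz-\bQ_i\|\le C\rho_k$ on $I_i$, they also give $\|\bz\|\le2S$ up to $t_{k'}$.

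To prove the first line, fix $j$ and $t\in[t_{k'},t_{k'}+\delta\tau_{k'}]$. Put
\[
 \bv=\sigma_j^{o_{k'}}\bQ_q(t),\qquad
 \bm D=\sigma_j^{o_{k'}}(\bQ_{k'}-\bQ_q)(t).
\]
If $\|\bv\|<S/2$, then $\|\bv+\bm D\|\le3S/4$. Otherwise \eqref{eq:inward} holds for $q+2\le i<k'$, because $\bv-\bxi_i$ is small. Set
\[
 X=\int_{t_{q+2}}^{t_{k'}}\omega_j^{o_{k'}}(t,s)\,d\mu(s)\ge c\rho_k.
\]
The kernel is a nonnegative combination of the powers in \eqref{eq:dominance}. Its integral over $[t_q,t_{q+2}]$ is thus at most $\gamma X/2$. From \eqref{eq:increment},
\[
 \bv\T\bm D/\|\bv\|\le-\gamma\Delta X/2,\qquad\|\bm D\|\le2\Delta X.
\]
Since also $\|\bm D\|\le\gamma S/16$,
\[
 \|\bv+\bm D\|\le\|\bv\|+\frac{\bv\T\bm D}{\|\bv\|}+\frac{\|\bm D\|^2}{2\|\bv\|}
 \le S-\frac{\gamma\Delta X}{4}.
\]
We have $\rho_k\ge\epsilon^{r-1}S/(2M)$. The last bound is therefore at most $(1-\kappa)S$ for a suitable $\kappa>0$.
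\end{IEEEproof}

A reset thus gains margin even when the time scale collapses by an arbitrary factor. This prevents errors from accumulating over a succession of recoveries.

\begin{theorem}[Retention of a feasible bound up to a factor]\label{thm:funnel}
Let Assumptions~\ref{ass:model}--\ref{ass:doubling} hold and $0<\theta<1$. There are $\epsilon,\delta,\Gamma$, and $C_0\ge1$, depending only on $r,K,\theta,b_+/b_-$, with the following property. Let $\rho\ge\rho_*$ be continuous and nonincreasing. Suppose
\begin{equation}
 \int_s^t\frac{(t-v)^{r-1}}{(r-1)!}\,d\mu(v)\ge\Gamma\rho(s)
 \label{eq:slow}
\end{equation}
whenever $0\le s<t$ and $\rho(t)\le\rho(s)/2$. If a $\theta$-plan satisfies $\|\be_*\|\le\rho$ on $[0,T]$, then the feedback \eqref{eq:input}--\eqref{eq:xi}, started at $t_0=0$, gives
\[
 \|\be(t)\|\le C_0\rho(t),\qquad t_0\le t\le T.
\]
For constant $\rho$, the same holds for any starting time $t_0$, provided $\|\bu\|\le U$ and $\|\be\|\le\rho$ on $[0,t_0]$.
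\end{theorem}
\begin{IEEEproof}
After $T$, continue the closed loop by $\bz^{(r)}=\eta b_-\bu$ and $\be=\bz+\be_*(T)\rho(t)/\rho(T)$. This preserves \eqref{eq:reduced} and changes nothing before $T$.

In both cases of the theorem, $\|\bz\|\le2\rho_0$ before $t_0$. By \eqref{eq:past} and Taylor's formula, $\|\bQ_0\|\le C\rho_0$ on $[t_0-\ell_0,t_0]$. Thus $\ell_0^i\|\bQ_0^{(i)}(t_0)\|\le C\rho_0$, and all quantities on the left of \eqref{eq:safe} are at most $CN_0$. Choose $M$ in Proposition~\ref{prop:step} so large that index $0$ is $MN_0$-safe.

Take $n\ge n_1$ with $2^{n_1/n}(1-\kappa)\le1$. By \eqref{eq:beta} and $\ell_{i+1}\le C\ell_i$,
\[
 \sum_{i=k}^{k+n-1}\beta_i(t_{k+n})\le C_n\rho_k.
\]
With $\Gamma>C_n$, condition \eqref{eq:slow} forces $\rho_{k+n}>\rho_k/2$ for every $k$.

An $S$-safe index is safe at every larger level. Starting from $k_0=0$, Proposition~\ref{prop:step} therefore produces indices $k_l$ that are safe at the levels
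\[
 S_l=M\max_{i\le l}(1-\kappa)^{l-i}N_{k_i}.
\]
Indeed, $N_{k_i}\le2^{1+(l-i)n_1/n}N_{k_l}$, so $MN_{k_l}\le S_l\le2MN_{k_l}$ and the induction continues. On $[t_{k_l},t_{k_{l+1}}]$, we obtain
\[
 \|\be(t)\|\le2S_l+\rho(t)\le(8M\epsilon^{1-r}+1)\rho(t).
\]
\end{IEEEproof}

Condition \eqref{eq:slow} asks that the actuator be able to move the output by $\Gamma$ radii while the bound halves. It is void for a constant radius. For constant $\eta$ and $\rho=\rho_\infty+(\rho_0-\rho_\infty)e^{-\lambda t}$, it holds when $\lambda^r\rho_0\le(\ln2)^rb_-U\eta/(r!\,\Gamma)$.

\subsection{The Exact Condition}
We next remove the need to know a feasible radius.

\begin{theorem}[Feedback against hindsight]\label{thm:main}
Fix $r\ge2$, $m\ge1$, $U>0$, $0<b_-\le b_+$, $\rho_*>0$, and a bounded measurable $\eta\ge0$. The following are equivalent.
\begin{enumerate}
\item Condition \eqref{eq:doubling} holds for some $K$.
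\item For some $\theta\in(0,1)$ and some $C$, a causal controller that knows $\eta$ achieves \eqref{eq:objective} for the plant and disturbances of Theorem~\ref{thm:necessity}.
\item For every $\theta\in(0,1)$, there are $C$ and a feedback measuring only $\be$ that achieve \eqref{eq:objective} for every initial state and every plant, reference, and disturbance in Assumption~\ref{ass:model}.
\end{enumerate}
In 3), the feedback can be chosen to depend only on $r,K,\theta,b_+/b_-,\rho_*,U$, and $C$ only on $r,K,\theta,b_+/b_-$.
\end{theorem}
\begin{IEEEproof}
Statement 3) implies 2), and Theorem~\ref{thm:necessity} shows that 2) implies 1).

Assume 1). Start the feedback of Theorem~\ref{thm:funnel} with the constant radius $\rho=\max\{\rho_*,\|\be(0)\|\}$. Whenever $\|\be\|$ reaches $2C_0\rho$, multiply $\rho$ by $2C_0$ and restart. At each start, the past error is bounded by the new radius.

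Fix $T$. Once $\rho>E_\theta(T)$, Theorem~\ref{thm:funnel} excludes another restart up to $T$. Since $\|\be(0)\|\le E_\theta(T)$, the radius at $T$ is at most $2C_0\max\{\rho_*,E_\theta(T)\}$. This proves \eqref{eq:objective} with $C=4C_0^2$.
\end{IEEEproof}

\begin{corollary}[Boundedness without design constants]\label{cor:universal}
There is a position feedback, depending only on $r$ and $U$, with the following property. Under Assumptions~\ref{ass:model}--\ref{ass:doubling}, the error is bounded whenever $\sup_TE_\theta(T)<\infty$ for some $\theta<1$.
\end{corollary}
\begin{IEEEproof}
Use the same restarts, beginning with $\rho=\max\{1,\|\be(0)\|\}$. In stage $i\ge1$, take the parameters and $C_0$ from Theorem~\ref{thm:funnel} for doubling constant $i+1$, fraction $i/(i+1)$, and gain ratio $i$. The radius at least doubles at each restart. All hypotheses of that theorem therefore hold in every sufficiently late stage, and such a stage never ends.
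\end{IEEEproof}

\section{Input Requirements and Examples}
Suppose the recorded loads belong to a given class of signals. Suppose also that, with gain $b_-\bm I_m$, the plant can maintain a constant radius $\rho\ge\rho_*$ against each of them using an input limit $q$. Under forward doubling, Theorem~\ref{thm:funnel} maintains $C_0\rho$ with any limit $U>q$. Once a factor in the position bound is conceded, the ratio between the feedback and plant input levels can thus be brought arbitrarily close to one.

Some surplus is indispensable. For $\theta=1$ and $\mu(I)>0$, replace $\mathbf 1_I$ by $\mathbf 1_{[s,\infty)}$ in the proof of Theorem~\ref{thm:necessity}. Both disturbances and both plans remain bounded. Yet every causal controller has
\[
 \|\be_+(T)-\be_-(T)\|\ge\frac{2(T-t_f)^{r-1}}{(r-1)!}\mu(I)
\]
for $T\ge t_f+h$, so one of the errors is unbounded.

\begin{proposition}[Fading with recurring complete loss]\label{prop:example}
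Let $\varphi(t)=(1+t)^{-a}$ with $0\le a<1$, and let $0\le\eta\le\varphi$. Suppose there are $c_0,h_0>0$ such that
\[
 \int_s^{s+h}\eta\,dt\ge c_0\int_s^{s+h}\varphi\,dt
\]
for $s\ge0$ and $h\ge h_0(1+s)^{a/r}$. Then, for every $\rho_*>0$, condition \eqref{eq:doubling} holds with some $K$.
\end{proposition}
\begin{IEEEproof}
Let $[s,s+h]$ satisfy the premise, and put $s_+=\max\{s,0\}$. Then $\rho_*\le b_-Uh^r(1+s_+)^{-a}$. For large $K$, the hypothesis applies to $[s_+,s_++(K-1)h]\subset[s,s+Kh]$. Since $\varphi(s_++Av)\ge A^{-a}\varphi(s_++v)$ for $A\ge1$ and $v\ge0$,
\[
 \mu[s,s+Kh]\ge c_0(K-1)^{1-a}\mu[s,s+h].
\]
Choose $K$ so that the coefficient is at least two.
\end{IEEEproof}

The case $a=0$ covers all persistently exciting profiles with values in $[0,1]$. For $a>0$, the effectiveness tends to zero, and complete losses near time $t$ may have duration of order $t^{a/r}$.

For $\eta=(1+t)^{-a}$ with $a\ge1$, the ratio $\mu[0,Kh]/\mu[0,h]$ tends to one for every $K$, so \eqref{eq:doubling} fails. At $a=1$, this happens although the total authority is infinite. The condition also fails if unit intervals of full effectiveness are followed by complete losses of unbounded duration. Such losses may be so rare that the mean effectiveness equals one. Average availability therefore does not decide whether feedback can compete with hindsight.

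\section{Conclusion}
For integrator chains of order at least two with matched uncertainty, forward doubling characterizes when feedback can match the hindsight peak error within a constant factor, above a fixed floor. Under this condition, position measurements and any positive input surplus suffice. Without it, knowledge of the plant and the fault schedule does not help for any finite surplus. The constants in the proof are large and have not been optimized. The feedback uses the full input amplitude and enforces no separate velocity bound. Sharp constants and separate effectiveness factors for the input channels remain open.

\end{document}
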